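# On the number of scenarios per cell required by conservative partition refinement in two-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Partition methods bound the cost of a two-stage stochastic linear program from above by replacing each cell of the uncertainty support with finitely many scenarios. In dimension $d$, the $2^d$ corners of a box give a bound with two properties. It never increases under refinement, and its error on a grid with steps $h_i$ is of order $\sum_i L_ih_i^2$, where $L_i$ is the Lipschitz constant of the recourse in the $i$-th parameter. The circumscribed simplex of Gamboa, Valladão and Street keeps the first property with $d+1$ scenarios but loses the second. We ask how many scenarios it takes to keep both. We answer exactly for the uniform distribution, bisected boxes, recourse functions that are finite everywhere, and scenario sets that do not depend on the recourse function. For an error of order $\sum_i L_ih_i\omega_i(h_i)$, with $\omega_i$ nondecreasing and $h\le\omega_i(h)\to0$, the least number of scenarios per cell is $2^k(d-k+1)$, where $k$ counts the indices with $\int_0^1dh/\omega_i(h)=\infty$. Thus the order $h^2\log(1/h)$ requires $2^d$ scenarios, while $h^2\log^{1+\alpha}(1/h)$, $\alpha>0$, requires only $d+1$. The latter order is attained by an explicit family of nested simplices.

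**Keywords** two-stage stochastic programming · partition refinement · conservative solution · circumscribed simplex

**Mathematics Subject Classification** 90C15 · 60E15

## 1 Introduction

The expected recourse cost of a two-stage stochastic program is rarely available in closed form. When the recourse is convex in the uncertainty, it can be bracketed by partitioning the support into boxes and applying the inequalities of Jensen and of Edmundson and Madansky to each box [10, 11]. The upper bound uses $2^d$ scenarios per cell, where $d$ is the uncertainty dimension.

Several methods avoid this exponential count. First-moment bounds on a simplicial support use $d+1$ points [2, 9], and they can be refined when the cells are themselves simplices [5, 7]. Separable and sublinear bounds approximate the recourse function instead of the distribution [1, 3]. Surveys are given in [13, 14].

Gamboa, Valladão and Street [8] minimize the upper bound, so that the decision is safe even if the computation is interrupted. In high dimension they keep rectangular cells and enclose each one in a corner simplex, whose axis-parallel edges all have length $h_1+\dots+h_d$, the sum of the sides of the cell. These simplices are nested, so refinement never worsens the guarantee. However, cutting a cell thin in one direction does not make its simplex thin in that direction. The simplex with edges $dh_i$ follows the shape of the cell, but its bound can increase after a cut.

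The objective of this study is to decide whether this conflict can be avoided by a better choice of scenarios. We have not found the question in the literature. The contributions are the following:

- The exact number of scenarios per cell needed for a prescribed order of accuracy in each coordinate, among bounds that never increase under refinement (Theorem 1). The result concerns the uniform distribution, bisected boxes, and scenario sets chosen independently of the recourse function. The scenarios may lie anywhere in $\mathbb R^d$, and their weights may be chosen adversarially.
- Nested simplices that are valid for any distribution on a box and any finite convex recourse function. For the uniform distribution they are second-order accurate in each coordinate, up to a logarithmic factor (Proposition 1).
- A simple-recourse example, with $d\ge2$ fixed, in which these simplices reach a gap $\varepsilon$ with a polylogarithmic number of cells. The simplex of [8] needs at least of order $\varepsilon^{-(d-1)/(d+1)}$ cells, whatever the rectangular partition (Proposition 2).

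Section 2 reviews the existing bounds. Section 3 introduces the nested simplices, and Section 4 states the main theorem. Section 5 treats the example and Section 6 concludes. The proofs are in the Appendix.

## 2 Existing methods

### 2.1 Notation

We consider

$$z^*=\min_{x\in\mathcal X}\ c^Tx+\mathbb E[Q(x,\xi)],\qquad Q(x,\xi)=\min_{y\ge0}\{q^Ty:\ Wy\ge \mathbf h(\xi)-T(\xi)x\},$$

where $\mathcal X$ is compact and $\mathbf h,T$ are affine. Since scenarios may leave the support, we assume that $Q(x,\cdot)$ is finite on $\mathbb R^d$. Unless stated otherwise, $\xi$ is uniform on $\Xi=[0,1]^d$.

A cell is a box $B=\prod_i[a_i,b_i]\subseteq\Xi$, with sides $h_i=b_i-a_i>0$, probability $p_B$ and conditional mean $\bar\xi_B$. A *schedule* is a finite or infinite sequence of coordinate directions. It generates *grids* $\mathcal P_0=\{\Xi\},\mathcal P_1,\dots$, where $\mathcal P_n$ is obtained by bisecting every cell of $\mathcal P_{n-1}$ in the $n$-th direction of the schedule. All cells of a grid have the same sides.

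Vector inequalities are componentwise, and $e_i$ is the $i$-th unit vector. We write $L_i=L_i(\varphi)$ for the Lipschitz constant of $\varphi:\mathbb R^d\to\mathbb R$ in the $i$-th coordinate. Let $\mathcal C$ be the set of maxima of finitely many affine functions with nonnegative slopes. These are exactly the nondecreasing recourse functions $Q(x,\cdot)$. Up to reflection of the axes, this is the setting in which the simplex is analyzed in [8].

### 2.2 Existing lower bound

Jensen's inequality gives $\sum_Bp_B\varphi(\bar\xi_B)\le\mathbb E\varphi(\xi)$ for convex $\varphi$. Given upper bounds $U_B(\varphi)\ge\mathbb E[\varphi(\xi)\mid\xi\in B]$, the *gap* of a partition $\mathcal P$ is

$$G_{\mathcal P}(\varphi)=\sum_{B\in\mathcal P}p_B\big(U_B(\varphi)-\varphi(\bar\xi_B)\big).$$

Let $z^L$ and $z^U$ be the optimal values obtained by replacing the expected recourse with its lower and upper bound. Then $z^L\le z^*\le z^U$ and $z^U-z^L\le\sup_xG_{\mathcal P}(Q(x,\cdot))$.

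### 2.3 Existing upper bounds

The Edmundson–Madansky bound averages $\varphi$ over the corners of $B$. The distributionally robust version [2, 8, 9] maximizes the expectation over all distributions on the corners with mean $\bar\xi_B$.

If the edge lengths $\ell_i>0$ satisfy $\sum_ih_i/\ell_i\le1$, the simplex

$$\Delta(B)=\operatorname{co}\{b,\ b-\ell_1e_1,\dots,\ b-\ell_de_d\}$$

contains $B$. It gives the bound

$$U_B(\varphi)=\varphi(b)+\sum_{i=1}^d\frac{b_i-\bar\xi_{B,i}}{\ell_i}\big(\varphi(b-\ell_ie_i)-\varphi(b)\big).\tag{1}$$

The choice in [8] is $\ell_i=\sum_jh_j$. Among these simplices the volume is smallest for $\ell_i=dh_i$, and the two choices agree only on cubes.

The smallest simplex behaves badly under refinement. For $d=2$ and $\varphi=(\xi_1+\xi_2)_+$, it gives the exact value $1$ on $\Xi$, and the value $17/16$ after one bisection.

## 3 Proposed nested simplices

A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(h)\ge h$. Given moduli with $\int_0^1du/\omega_i(u)<\infty$, we propose the edge lengths

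$$\ell_i=\omega_i(h_i)\,\Psi(h),\qquad\Psi(h)=\sum_{j=1}^d\int_0^{h_j}\frac{du}{\omega_j(u)}.\tag{2}$$

The simplex of [8] is the case $\omega_i\equiv1$.

**Proposition 1.** *Let the edges be given by (2), and let $\varphi:\mathbb R^d\to\mathbb R$ be convex.*

1. *$B\subseteq\Delta(B)$, and $B'\subseteq B$ implies $\Delta(B')\subseteq\Delta(B)$.*
2. *For any distribution on $\Xi$, (1) bounds the conditional expectation from above, and $\sum_Bp_BU_B(\varphi)$ does not increase when a cell is split. Moreover, $U_B(\varphi)-\varphi(\bar\xi_B)\le2\sum_iL_ih_i$.*
3. *For the uniform distribution and any grid $\mathcal P$,*
$$G_{\mathcal P}(\varphi)\le2\sum_iL_ih_i\ell_i.\tag{3}$$
*This estimate holds for any edge lengths that are common to the cells of the grid and satisfy $\sum_ih_i/\ell_i\le1$.*

The proof is presented in Appendix B. For example, $\omega_i(h)=h\ln^2(e^2/h)$ gives

$$\ell_i=h_i\ln^2(e^2/h_i)\sum_j\frac1{\ln(e^2/h_j)},\qquad G_{\mathcal P}(\varphi)\le d\sum_iL_ih_i^2\ln^2(e^2/h_i).\tag{4}$$

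The upper-bound problem still has $d+1$ copies of the second stage per cell. Only the positions and weights of the scenarios change.

## 4 The number of scenarios required by a conservative refinement method

We now show that the convergence of the integrals in (2) is a limit on all scenario bounds of the following kind.

A *scheme* assigns, to each cell $B$ obtained from $\Xi$ by successive bisections, a finite set $S_B\subset\mathbb R^d$ and a nonempty compact convex set $\mathcal D_B$ of distributions on $S_B$. Both may depend on the order of the cuts that produced $B$, but not on $\varphi$. The bound is

$$U_B(\varphi)=\max_{\nu\in\mathcal D_B}\int\varphi\,d\nu .$$

All the bounds of Section 2.3 have this form. A scheme is

- *conservative* if $U_B(\varphi)\ge\mathbb E[\varphi(\xi)\mid\xi\in B]$ for all $B$ and all $\varphi\in\mathcal C$;
- *monotone* if $U_B(\varphi)\ge\frac12\big(U_{B'}(\varphi)+U_{B''}(\varphi)\big)$ for every bisection $B=B'\cup B''$ and all $\varphi\in\mathcal C$;
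- *of accuracy* $(\omega_1,\dots,\omega_d)$ if there is a constant $C$ such that, for every grid $\mathcal P$ and all $\varphi\in\mathcal C$,
$$G_{\mathcal P}(\varphi)\le C\sum_iL_i(\varphi)\,h_i\,\omega_i(h_i).\tag{5}$$

A modulus, and its direction, is of

- type I if $\omega(0+)>0$;
- type II if $\omega(0+)=0$ and $\int_0^1du/\omega(u)<\infty$;
- type III if $\int_0^1du/\omega(u)=\infty$, which forces $\omega(0+)=0$.

The last condition is the one in Osgood's uniqueness criterion for differential equations [15].

**Theorem 1.** *Let $\xi$ be uniform on $[0,1]^d$. Let $\omega_1,\dots,\omega_d$ be moduli, of which $k$ are of type III and $m$ are of type II, and put*
$$M=2^k(m+1).$$

*1.1 There is a conservative monotone scheme of accuracy $(\omega_1,\dots,\omega_d)$ with $M$ scenarios in every cell.*

*1.2 For every conservative monotone scheme of that accuracy and every $\delta>0$, there is a grid in which a fraction at least $1-\delta$ of the cells have $|S_B|\ge M$. This holds even if (5) is assumed only for functions of a single coordinate.*

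The proof is presented in Appendix A. When all directions have the same modulus, only three values occur:

| Error per coordinate | Scenarios per cell |
|---|---|
| $h$ | $1$ |
| $h^{1+\alpha}$ or $h^2\log^{1+\alpha}(1/h)$, with $0<\alpha<1$ | $d+1$ |
| $h^2\log(1/h)$ or $h^2$ | $2^d$ |

In the last row not even one scenario can be saved. This cost is due to monotonicity: by (3), the simplex with $\ell_i=dh_i$ is conservative and has error of order $h^2$.

The idea of the lower bound is the following. Monotonicity forces each scenario of a cell to be dominated by an average of scenarios of its parent. If one direction is cut repeatedly, the other coordinates of the scenarios converge, so the scenarios gather in columns. A column with a single scenario can follow the shrinking cell only by mixing with other columns. A displacement of size $h$ takes an amount of mixing of order $h/\omega(h)$, and the total amount available is finite. Hence, in a direction of type III, the columns need two scenarios each.

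The theorem also has a purely geometric consequence.

**Corollary 1.** *Suppose that a polytope $K(B)\supseteq B$ is assigned to every cell obtained by bisections, with $K(B')\subseteq K(B)$ whenever $B'$ is a half of $B$. Suppose that, for a fixed $\lambda$, each $K(B)$ lies in the $\lambda$-fold dilation of $B$ about its center. Then some $K(B)$ has at least $2^d$ vertices.*

## 5 Analytical study

The aircraft allocation and farmer's problems used in [8] have simple recourse, that is, a sum of one-dimensional kinks. We compare the simplices on the model case

$$\varphi(\xi)=\sum_{i=1}^s\big(\xi_i-\tfrac12\big)_+,\qquad1\le s\le d,$$

and we allow the partition to adapt to $\varphi$.

**Proposition 2.** *Let $d\ge2$ and let $\xi$ be uniform.*

1. *With $\ell_i=\sum_jh_j$, every partition of $\Xi$ into $n$ boxes satisfies*
$$\sum_Bp_BU_B(\varphi)-\mathbb E\varphi(\xi)\ge2^{-12}\,n^{-(d+1)/(d-1)}.$$
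2. *With the edges (4) and $0<\varepsilon\le\frac12$, some partition obtained by bisections has gap at most $\varepsilon$ and at most $\big(Cd\log^3(s/\varepsilon)\big)^s$ cells, where $C$ is absolute.*

The proof is presented in Appendix C. For fixed $d$, no refinement rule can compensate for the shape of the original simplex as $\varepsilon\to0$. The corner bound is exact on this example with $2^s$ cells, but it has $2^d$ scenarios in each.

## 6 Conclusions

In the setting of Theorem 1, a conservative bound with fewer than $2^d$ scenarios per cell can be monotone or second-order accurate in every coordinate, but not both. Giving up a factor $\log^{1+\alpha}(1/h)$ in accuracy reduces the count to $d+1$, whereas giving up $\log(1/h)$ saves nothing.

The lower bound has three limitations. It counts scenarios cell by cell, before those shared by neighbouring cells are merged. It does not cover methods that select scenarios after inspecting the recourse function, such as column and constraint generation. Finally, it uses very elongated cells and gives no estimate of the depth at which the full count is reached.

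## 7 Appendix

### A Proof of Theorem 1

**Proof of 1.1.** Let $\mathcal D_B$ consist of one product distribution, with the following factors:

- for each direction of type III, mass $\frac12$ at each of $a_i$ and $b_i$;
- for the directions of type II together, the $m$-dimensional simplex distribution (1)–(2), computed from those directions only;
- for each direction of type I, a unit mass at $b_i$.

It has $2^k(m+1)$ scenarios. Each factor depends only on the corresponding projection of $B$. Each is conservative and monotone for nondecreasing convex functions. This is clear for type I and follows from Proposition 1 otherwise, since a factor of type III is the case $d=1$, $\omega\equiv1$. A bisection changes only one factor, so the product is monotone. Replacing the factors by uniform distributions one at a time shows that it is conservative.

The projections of a random cell of a grid are independent. We replace the factors by their midpoints one at a time. Averaging over the other coordinates preserves convexity and does not increase the constants $L_i$. By (3), the resulting errors are at most $2L_ih_i^2$ for type III and $2\Psi(1,\dots,1)L_ih_i\omega_i(h_i)$ for type II. For type I the error is at most $L_ih_i/2$. This gives (5). ∎

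For part 1.2, fix a scheme as in the statement. Number the directions so that $1,\dots,k$ are of type III and $k+1,\dots,k+m$ are of type II. Put $v_i(h)=h\omega_i(h)$. Distances are in the maximum norm, and $C$ denotes constants that depend only on the scheme and the moduli. We need four lemmas.

A *chain* along a schedule is a sequence of random pairs $(B_n,V_n)$, one for each grid $\mathcal P_n$, such that $B_n$ is uniform on $\mathcal P_n$, $B_{n+1}\subset B_n$, and the following hold:

- (C1) Given $B_n=B$, the law of $V_n$ belongs to $\mathcal D_B$ and has mean at least $\bar\xi_B$.
- (C2) $\mathbb E[V_n\mid\mathcal G_{n+1}]\ge V_{n+1}$, where $\mathcal G_n=\sigma\big((B_j,V_j):j\ge n\big)$.

By the tower property, an initial segment of a chain is a chain. The first lemma is a finite version of Strassen's coupling argument [16]. The interpretation of scenario bounds through the convex order is also used in [12].

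**Lemma 1.** *Every finite schedule has a chain. Given an infinite schedule and chains along initial segments whose lengths tend to infinity, some subsequence converges in finite-dimensional distributions to a chain along the whole schedule.*

*Proof.* Let $B$ be a cell of the last grid. The means of the members of $\mathcal D_B$ form a compact convex set. If this set missed $\bar\xi_B+\mathbb R^d_+$, a separating linear function would have nonnegative slopes and would violate conservativeness. So (C1) can be satisfied on the last grid.

We proceed backwards. Let $B\in\mathcal P_n$ have halves $B',B''\in\mathcal P_{n+1}$. Index by $u$ the possible values of $(B_{n+1},V_{n+1})$ given $B_n=B$, with probabilities $\mu_u$ and scenarios $y_u$. We seek $\nu\in\mathcal D_B$ and distributions $\kappa_u$ on $S_B$, with means $\bar\kappa_u$, such that

$$\nu-\sum_u\mu_u\kappa_u=0,\qquad\mu_u(\bar\kappa_u-y_u)\ge0\quad\text{for all }u.$$

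The left-hand sides range over a compact convex set. If there is no solution, strict separation gives a function $\beta$ on $S_B$ and vectors $\gamma_u\ge0$ with

$$\max_{\nu\in\mathcal D_B}\int\beta\,d\nu<\sum_u\mu_u\alpha_u,\qquad\alpha_u=\min_{y\in S_B}\big[\beta(y)-\gamma_u^T(y-y_u)\big].$$

The function $\varphi(y)=\max_u[\alpha_u+\gamma_u^T(y-y_u)]$ belongs to $\mathcal C$. It satisfies $\varphi\le\beta$ on $S_B$ and $\varphi(y_u)\ge\alpha_u$. Therefore

$$U_B(\varphi)<\sum_u\mu_u\varphi(y_u)\le\tfrac12\big(U_{B'}(\varphi)+U_{B''}(\varphi)\big),$$

which contradicts monotonicity. So a solution exists. Given $\mathcal G_{n+1}$, draw $V_n$ from $\kappa_u$. Then (C2) holds, and the mean of $\nu$ is at least $\frac12(\bar\xi_{B'}+\bar\xi_{B''})=\bar\xi_B$.

For the second assertion, each pair $(B_n,V_n)$ has finitely many values, and (C1) and (C2) are closed conditions on the law of a finite segment. A diagonal argument and Kolmogorov's extension theorem give a limit process whose finite segments are chains. Condition (C2) passes to the full $\sigma$-algebra $\mathcal G_{n+1}$ by martingale convergence. ∎

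**Lemma 2.** *Let $X$ be the $i$-th coordinate of $V_n$ in a chain, and let $v=v_i(h_i)$ for the grid $\mathcal P_n$. For every random variable $t$ lying in the $i$-th side of $B_n$ and every event $E$,*

$$0\le\mathbb EX-\tfrac12\le Cv,\qquad\mathbb E\big[|X-t|;E\big]\le C\big(\sqrt{v\,\mathbb P(E)}+v\big).\tag{6}$$

*Proof.* The first estimate follows from (C1) and from (5) with $\varphi=\xi_i$.

Let $\bar x$ be the midpoint of the $i$-th side of $B_n$, and put $D=|X-\bar x|$. Take $g:\mathbb R\to\mathbb R$ with $g'(x)=\min\{1,(x+1)_+/3\}$. At the finitely many values of $X$ and $\bar x$, the function $g$ agrees with a finite maximum of its tangents. Hence (5) gives $\mathbb E[g(X)-g(\bar x)]\le Cv$. Since $g''=\frac13$ on $(-1,2)$,

$$g(X)-g(\bar x)\ge g'(\bar x)(X-\bar x)+\tfrac16\min\{D^2,D\}.$$

The linear term has nonnegative expectation by (C1), so $\mathbb E\min\{D^2,D\}\le Cv$. The Cauchy–Schwarz inequality on $\{D\le1\}$ now gives the second estimate for $t=\bar x$. The general case follows from $|t-\bar x|\le h_i\le\sqrt v$. ∎

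In an infinite chain, each coordinate of $V_n$ is a backward submartingale with expectations bounded below. It therefore converges almost surely and in $L^1$ [4, Theorem 9.4.7]. The limit $V_\infty$ and all the cells $B_n$ are measurable with respect to $\mathcal G_\infty=\bigcap_n\mathcal G_n$, and $\mathbb E[V_n\mid\mathcal G_\infty]\ge V_\infty$.

If direction $i$ is cut infinitely often, (6) shows that $V_{\infty,i}$ is the common point of the $i$-th sides of the cells $B_n$. Given $B_n$, this point is uniform on the $i$-th side of $B_n$.

We also use an elementary fact. If $Z\ge0$ and $\mathbb P(Z\le w)\le2w/h$ for all $w\ge0$, then every event $E$ satisfies

$$\mathbb E[Z;E]\ge\int_0^\infty\big(\mathbb P(E)-2w/h\big)_+dw=\tfrac h4\,\mathbb P(E)^2.\tag{7}$$

Write $V_n^{>r}$ for the last $d-r$ coordinates of $V_n$. Stage $n$ of a chain is *$(r,\varepsilon)$-reducible* if there are sets $A_B\subset\mathbb R^{d-r}$, $B\in\mathcal P_n$, such that

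$$|A_B|\le2^{-r}|S_B|,\qquad\mathbb P\big(\operatorname{dist}(V_n^{>r},A_{B_n})>\varepsilon\big)<\varepsilon.$$

Here $\mathbb R^0$ is a point, and the distance to the empty set is infinite. Reducibility is an open condition on the law of $(B_n,V_n)$. The next lemma is the main step.

**Lemma 3.** *Let $r<k$. In an infinite chain, let $n_0<n_1<\cdots$ be stages at which the side in direction $r+1$ is $\eta_j=2^{-j}\eta_0$. Suppose that each $n_j$ is $(r,\eta_j^2)$-reducible. Then, for every $\varepsilon>0$, some $n_j$ is $(r+1,\varepsilon)$-reducible.*

*Proof.* Write $V_{n_j}^{>r}=(X_j,Y_j)\in\mathbb R\times\mathbb R^{d-r-1}$, and let $(t,Y)$ be the limit. Let $A_j$ be the set assigned to $B_{n_j}$ by reducibility. Abbreviate $v_j=\eta_j\omega_{r+1}(\eta_j)$ and $\mathcal H_j=\mathcal G_{n_j}$. Note that $v_s\le2^{j-s}v_j$ for $s\ge j$, and that $v_j=o(\eta_j)$.

Tile $\mathbb R^{d-r-1}$ by half-open cubes of side $\varepsilon/2$. Translate the tiling so that $Y$ lies almost surely in the interior of its cube $R(Y)$. A point $(x,y)$ is *over* a cube $R$ if $y\in R$. Let $F_j$ be the event that $A_j$ has at most one point over $R(Y)$.

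It suffices to prove that

$$\liminf_j\mathbb P(F_j)=0.\tag{8}$$

Indeed, let $A_j'$ consist of the centers of the cubes over which $A_j$ has at least two points. This set depends only on $B_{n_j}$, and $|A_j'|\le|A_j|/2$. If $F_j$ fails and $|Y_j-Y|\le\varepsilon/2$, then $\operatorname{dist}(Y_j,A_j')\le\varepsilon$. So (8) and $Y_j\to Y$ give the lemma.

*The last bad index.* Call $j$ *good* if $A_j$ has a point $(x,y)$ over $R(Y)$ with $|x-X_j|\le\eta_j^2$. This event belongs to $\mathcal H_j$. By the Borel–Cantelli lemma, almost surely $A_j$ has a point within $\eta_j^2$ of $(X_j,Y_j)$ for all large $j$. Since $Y$ is interior to its cube, all large $j$ are good.

Let $\tau$ be the last index that is not good, with $\tau=-1$ if there is none. Put $\pi_s=\mathbb P(\tau=s)$. Then $\{\tau\le s\}\in\mathcal H_{s+1}$ and $\sum_s\pi_s\le1$.

*A single point cannot predict $t$.* Suppose that (8) fails. Finitely many cubes carry all but an arbitrarily small part of the law of $Y$, and $\mathbb P(\tau\ge j)\to0$. Hence there are $c_0>0$ and nonrandom cubes $R_j$ such that, for all large $j$,

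$$E_j=F_j\cap\{Y\in R_j\}\quad\text{satisfies}\quad\mathbb P\big(E_j\cap\{\tau<j\}\big)\ge c_0.$$

If $A_j$ has exactly one point over $R_j$, let $\zeta_j$ be its first coordinate. Otherwise put $\zeta_j=0$. On $E_j\cap\{\tau<j\}$ the index $j$ is good, so $|X_j-\zeta_j|\le\eta_j^2$. Moreover, $\zeta_j$ is a function of $B_{n_j}$, while $t$ is conditionally uniform on an interval of length $\eta_j$. By (7),

$$\mathbb E\big[|\zeta_j-t|;\ E_j\cap\{\tau<j\}\big]\ge c_0^2\eta_j/4.\tag{9}$$

*Stopping.* The variable $\sigma=\mathbf 1_{E_j}\operatorname{sign}(\zeta_j-t)$ is $\mathcal G_\infty$-measurable. For $N>j$,

$$X_{(\tau\vee j)\wedge N}-X_N=\sum_{s=j}^{N-1}(X_s-X_{s+1})\mathbf 1_{\{\tau\le s\}}.$$

Multiply by $\sigma$ and condition the $s$-th term on $\mathcal H_{s+1}$. Since $\mathbb E[X_s\mid\mathcal H_{s+1}]-X_{s+1}\ge0$, the expectation of that term is at most $\mathbb EX_s-\mathbb EX_{s+1}$. By (6), the total is at most $Cv_j$. Also by (6), $\sum_s|X_s-t|$ is integrable. Letting $N\to\infty$, dominated convergence gives

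$$\mathbb E\big[\sigma(X_{\tau\vee j}-t)\big]\le Cv_j.$$

Split this expectation according to the value of $\tau$. Using (9) on $\{\tau<j\}$ and (6) on each $\{\tau=s\}$ with $s\ge j$, we obtain

$$\frac{c_0^2\eta_j}4\le\eta_j^2+Cv_j+C\sum_{s\ge j}\big(\sqrt{v_s\pi_s}+v_s\big).$$

The terms that do not involve $\pi_s$ add up to $o(\eta_j)$. So, for large $j$ and a constant $C'$ independent of $j$,

$$\eta_j\le C'\sqrt{v_j}\sum_{s\ge j}2^{(j-s)/2}\sqrt{\pi_s}.$$

Squaring and applying the Cauchy–Schwarz inequality gives

$$\frac{\eta_j}{\omega_{r+1}(\eta_j)}=\frac{\eta_j^2}{v_j}\le C''\sum_{s\ge j}2^{(j-s)/2}\pi_s.$$

The right-hand side is summable in $j$. The left-hand side is at least $\int_{\eta_j}^{2\eta_j}du/\omega_{r+1}(u)$, which is not summable because direction $r+1$ is of type III. This contradiction proves (8). ∎

**Lemma 4.** *Let $0\le r\le k$ and $\varepsilon>0$. Every schedule of finite length $N_0$ has a finite extension, adding only directions in $\{1,\dots,r\}$, along which every chain has an $(r,\varepsilon)$-reducible stage $n\ge N_0$.*

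*Proof.* For $r=0$, take $A_B=S_B$ at stage $N_0$.

Assume the statement for some $r<k$. Build an infinite extension by repeating two operations for $j=0,1,\dots$. First apply the statement for $r$ with tolerance $\eta_j^2$, where $\eta_j$ is the current side in direction $r+1$. Then cut direction $r+1$ once.

Every chain along this schedule has an $(r,\eta_j^2)$-reducible stage in the $j$-th block. By Lemma 3, it has an $(r+1,\varepsilon)$-reducible stage $n\ge N_0$.

Suppose that arbitrarily long initial segments had chains with no such stage. Lemma 1 would give a limit chain, which would have no such stage either, because reducibility is an open condition. Hence some finite initial segment has the required property. ∎

**Proof of 1.2.** Let $h$ be a small power of $\frac12$. Cut the directions of type II until their sides equal $h$. Extend this schedule by Lemma 4 with $r=k$ and $\varepsilon=h^2$, and then cut all directions cyclically forever.

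By Lemma 1, this schedule has a chain. The chain has a $(k,h^2)$-reducible stage $n$ at which the sides of type II still equal $h$. Put

$$\Gamma=\{\operatorname{dist}(V_n^{>k},A_{B_n})\le h^2\},\qquad H=\{|A_{B_n}|\le m\}.$$

Outside $H$ we have $|S_{B_n}|\ge2^k(m+1)$. Since $\mathbb P(\Gamma^c)<h^2$, it suffices to show that $\mathbb P(H\cap\Gamma)\to0$ as $h\to0$. If $m=0$, this event is empty.

Let $m\ge1$. Let $V$ and $t$ be the vectors of type II coordinates of $V_n$ and $V_\infty$. Let $v$ be the largest $v_i(h)$ of type II, so that $v=o(h)$.

On $H$, the projection of $A_{B_n}$ onto these coordinates has at most $m$ points. It therefore lies in a hyperplane $\{y\in\mathbb R^m:u^Ty=\beta\}$ with $\|u\|_\infty=1$, where $u$ and $\beta$ depend only on $B_n$. Outside $H$, choose any fixed such pair. Put $\sigma=\mathbf 1_H\operatorname{sign}(\beta-u^Tt)$. Since $\mathbb E[V\mid\mathcal G_\infty]\ge t$,

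$$\mathbb E\big[\sigma u^T(V-t)\big]\le\sum_i\mathbb E[V_i-t_i]\le Cv.$$

On $H\cap\Gamma$, the integrand is at least $|\beta-u^Tt|-mh^2$. On $\Gamma^c$, its absolute value has integral at most $C(h\sqrt v+v)$, by (6). Given $B_n$, the vector $t$ is uniform on a cube of side $h$, so (7) applies to $Z=|\beta-u^Tt|$. Therefore

$$\tfrac h4\,\mathbb P(H\cap\Gamma)^2\le mh^2+C\big(v+h\sqrt v\big)=o(h).\qquad∎$$

**Proof of Corollary 1.** Let $S_B$ be the vertex set of $K(B)$, and let $\mathcal D_B$ contain all distributions on $S_B$ with mean $\bar\xi_B$. Any distribution on $K(B)$ can be spread to the vertices without changing its mean or decreasing the expectation of a convex function. Hence the scheme is conservative, and nestedness makes it monotone.

Let $\varphi\in\mathcal C$ depend only on $\xi_i$, with right derivative $\gamma$. Then

$$U_B(\varphi)-\varphi(\bar\xi_B)\le\lambda h_i\big[\gamma(\bar\xi_{B,i}+\lambda h_i/2)-\gamma(\bar\xi_{B,i}-\lambda h_i/2)\big].$$

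Summing along a row of the grid telescopes and gives $G_{\mathcal P}(\varphi)\le\lambda\lceil\lambda\rceil L_ih_i^2$. Theorem 1.2 applies with $k=d$. ∎

### B Proof of Proposition 1

1\. With the edges (2),

$$\Delta(B)=\Big\{\xi\le b:\ \sum_i\frac{b_i-\xi_i}{\omega_i(h_i)}\le\Psi(h)\Big\}.$$

Since the moduli are nondecreasing,

$$\sum_i\frac{h_i-h_i'}{\omega_i(h_i)}\le\Psi(h)-\Psi(h')\qquad\text{for }0\le h'\le h.$$

The case $h'=0$ gives $B\subseteq\Delta(B)$.

If $B'\subseteq B$, then $0\le b-b'\le h-h'$. Hence every $\xi\in\Delta(B')$ satisfies $\xi\le b$ and

$$\sum_i\frac{b_i-\xi_i}{\omega_i(h_i)}\le\sum_i\frac{h_i-h_i'}{\omega_i(h_i)}+\sum_i\frac{b_i'-\xi_i}{\omega_i(h_i')}\le\Psi(h).$$

2\. Assign boundary points to a single cell, and discard cells of probability zero. Let $\Lambda_B$ be the affine function that agrees with $\varphi$ at the vertices of $\Delta(B)$. Then $U_B(\varphi)=\Lambda_B(\bar\xi_B)$ and $\Lambda_B\ge\varphi$ on $\Delta(B)$, which gives the upper bound.

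If $B'\subseteq B$, part 1 gives $\Lambda_{B'}\le\Lambda_B$ on $\Delta(B')$. Taking expectations over the parts of $B$ proves monotonicity.

Choose a subgradient $\gamma(y)$ of $\varphi$ at every point $y$. Then

$$\varphi(\bar\xi_B)\ge\varphi(b)-\gamma(b)^T(b-\bar\xi_B),\qquad\varphi(b-\ell_ie_i)-\varphi(b)\le-\ell_i\gamma_i(b-\ell_ie_i).$$

Substitution in (1) gives

$$U_B(\varphi)-\varphi(\bar\xi_B)\le\sum_i(b_i-\bar\xi_{B,i})\big[\gamma_i(b)-\gamma_i(b-\ell_ie_i)\big].\tag{10}$$

Since $|\gamma_i|\le L_i$, this is at most $2\sum_iL_ih_i$.

3\. Now $b_i-\bar\xi_{B,i}=h_i/2$. Put $N=\lceil\ell_i/h_i\rceil\le2\ell_i/h_i$. The function $\gamma_i$ is nondecreasing on lines parallel to $e_i$, so the bracket in (10) is at most $\gamma_i(b)-\gamma_i(b-Nh_ie_i)$. Along a row of $1/h_i$ cells in direction $i$, these differences telescope to at most $2L_iN$. Their average is thus at most $4L_i\ell_i$, and (3) follows. Only the stated properties of the edges were used. ∎

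### C Proof of Proposition 2

1\. The excess of (1) over the true expectation is additive in $\varphi$, and it is nonnegative for each term on each cell. We may therefore take $s=1$. Subtracting an affine function, we may use $(\frac12-\xi_1)_+$.

Put $\rho=\frac12(4n)^{-1/(d-1)}$ and consider the slab $Z=\{\xi\in\Xi:\frac12<\xi_1<\frac12+\rho\}$. For a cell $B$, write

$$g=\sum_{i\ge2}h_i,\qquad\ell=h_1+g,\qquad w=\tfrac12-a_1.$$

If $g<2\rho$ or $h_1<\rho/(4n)$, then $\operatorname{vol}(B\cap Z)\le\rho/(4n)$. The remaining cells therefore cover a volume of at least $\rho/2$ in $Z$.

Let $B$ be one of the remaining cells that meets $Z$. Then $-g/2\le w<h_1$, and its excess is

$$e_B=\frac{h_1}{2\ell}(g+w)-\frac{(w_+)^2}{2h_1}.$$

If $w\le0$, then $e_B\ge h_1g/(4\ell)$. If $w>0$, the last term is at most $w/2$, so $e_B\ge g(h_1-w)/(2\ell)$, while $\operatorname{vol}(B\cap Z)\le p_B(h_1-w)/h_1$. In both cases,

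$$p_Be_B\ge\operatorname{vol}(B\cap Z)\frac{h_1g}{4\ell}\ge\operatorname{vol}(B\cap Z)\frac{\min\{h_1,g\}}8\ge\operatorname{vol}(B\cap Z)\frac{\rho}{32n}.$$

The total excess is at least $\rho^2/(64n)\ge2^{-12}n^{-(d+1)/(d-1)}$.

2\. The edges (4) satisfy $\ell_i\le\lambda(h_i)$, where $\lambda(h)=\frac d2h\ln^2(e^2/h)$. Let $J=\lceil\log_2(s/\varepsilon)\rceil$. Starting from $[0,1]$, bisect an interval $[b-h,b]$ whenever

$$h>2^{-J}\qquad\text{and}\qquad b-\lambda(h)<\tfrac12<b.$$

At most $1+\lambda(h)/h=O(dJ^2)$ intervals of each length are bisected. The process therefore ends with $O(dJ^3)$ intervals. Use this partition in each of the first $s$ directions, and leave the others uncut.

The $i$-th term of $\varphi$ is affine on $\Delta(B)$, and has zero gap there, unless $b_i-\ell_i<\frac12<b_i$. In that case $h_i=2^{-J}$, and (10) bounds its gap on $B$ by $2^{-J}$. The total gap is at most $s2^{-J}\le\varepsilon$. ∎
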